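# Optimal Storage of Preconditioners for the Normal Equations in Mixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real matrix with $n$ linearly independent columns, we determine how many bits a preconditioner for the normal equations must contain. The answer is an explicit function of the singular values. It holds for arbitrary encodings and is exact up to an additive $O(n^2)$. For a well conditioned preconditioned matrix, the leading term is $\sum_{i<j}\log_2(\sigma_i/\sigma_j)$. For large $n$ this is at most half of what the usual precision rule assigns to a triangular factor, and a third for geometrically distributed singular values. A second formula applies if the half-preconditioned normal equations only have to be as well conditioned as the matrix itself, and it can be smaller by a factor of order $n$. We present an $O(n^3)$ rounding algorithm whose triangular output attains both formulas up to lower order terms. No single number format, applied to all entries, can do this.

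**MSC codes.** 65F08, 65F20, 15A12, 94A29

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n\ge2$, singular values $\sigma_1\ge\dots\ge\sigma_n$ and condition number $\kappa\equiv\sigma_1/\sigma_n$. A nonsingular $P\in\mathbb R^{n\times n}$ defines the preconditioned matrix $A_p\equiv AP^{-1}$. The solution $x_*$ of $\min_x\|Ax-b\|$ can then be obtained from the preconditioned normal equations (PNE) or the half-preconditioned normal equations (HPNE) [13],
$$
\text{PNE:}\quad A_p^TA_py=A_p^Tb,\quad Px=y,\qquad\qquad \text{HPNE:}\quad A_p^TAx=A_p^Tb .
$$

Garrison and Ipsen [9] show that both systems tolerate a preconditioner in low precision. They select a unit roundoff of roughly $1/\kappa$, so each entry of their triangular $P$ carries about $\log_2\kappa$ bits. We ask how many of these bits are necessary. Their analysis suggests two ways to measure the quality of $P$.

**Effectiveness.** The usual measure is
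$$
q_1(P)\equiv\kappa(A_p).
$$

**Conditioning of the HPNE.** Suppose $A$ is replaced throughout the HPNE by $A+E$, where $\epsilon\equiv\|E\|/\|A\|$, and let $\hat x\neq0$ be a resulting solution. Then [9, Theorem 4.2] states
$$
\frac{\|\hat x-x_*\|}{\|\hat x\|}\le q_2(P)\,\kappa\,\epsilon\left(\kappa(P)\frac{\|A\hat x-b\|}{\|A\|\|\hat x\|}+1+\kappa\epsilon\right),
\qquad
q_2(P)\equiv\frac{\|(A_p^TA)^{-1}\|\,\|A_p\|\,\|A\|}{\kappa}. \tag{1.1}
$$
Thus $q_2(P)$ is the factor by which the condition number of the HPNE exceeds that of $A$.

A storage format is a rule that turns bit strings into matrices without consulting $A$. For $\ell\in\{1,2\}$ and $K\ge1$, consider the smallest set of nonsingular matrices that contains, for every $A$ with singular values $\sigma_1,\dots,\sigma_n$, some $P$ with $q_\ell(P)\le K$. Let $\mathcal B_\ell(K)$ be the binary logarithm of its cardinality. This is the number of bits that the best format needs.

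Write $\log\equiv\log_2$ and $\log_+\equiv\max\{0,\log\}$. Let $N\equiv n(n-1)/2$ be the number of entries above the diagonal.

**Theorem 1.1.** *Define*
$$
\Phi_1(K)\equiv\sum_{i\le n/2}(n+1-2i)\log_+\frac{\sigma_i}{K\sigma_{n+1-i}},\qquad
\Phi_2(K)\equiv\sum_{i\le n/2}(n+1-2i)\log_+\frac{\sigma_i\,\sigma_n}{K\sigma_{n+1-i}^2}.
$$
*For all singular values, all $K\ge2$ and $\ell\in\{1,2\}$,*
$$
\Phi_\ell(K)\ \le\ \mathcal B_\ell(K)\ \le\ \Phi_\ell(K)+6N+n\log(2n).
$$

The two bounds differ by about six bits per entry, regardless of $\kappa$, $K$ and the distribution of the singular values.

### 1.1. Contributions and Overview

1. The lower bound (Theorem 3.2) has no additive loss. It holds for random right singular vectors, and for the expected length of variable-length encodings (Corollary 3.3).
2. Rounding with error feedback (Algorithm 5.1) produces a triangular preconditioner whose precision increases away from the diagonal. If the lower bound is $\varphi$ bits per entry, the algorithm uses $\varphi+O(\log(2+\varphi))$ bits per entry (Corollary 5.4).
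3. The worst case over all matrices with condition number $\kappa$ is $\tfrac{n^2}{4}\log_+(\kappa/K)$ bits to leading order. The conditioning of the HPNE can require far fewer bits than effectiveness (Section 6).
4. If all entries share one format, then about $\log\kappa$ bits per entry are necessary in the worst case (Theorem 3.4). Hence the rule in [9] is essentially optimal among uniform formats.

Our results concern the bits that are stored or communicated. They do not lower the precision in which $P$ is first computed, and we analyze Algorithm 5.1 in exact arithmetic.

**Overview.** Section 1.2 puts the two quality measures into a common form, and Section 2 discusses related results. We prove the lower bounds in Section 3 and the upper bound in Section 4. Section 5 contains the rounding algorithm, and Section 6 evaluates the formulas for specific singular values.

### 1.2. Notation

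The two-norm is $\|\cdot\|$, the Loewner order is $\preceq$, and $A=U\Sigma V^T$ is a thin SVD with $V=[v_1\ \cdots\ v_n]$. Random orthogonal matrices and orthonormal bases are Haar distributed. For $\tau_1\ge\dots\ge\tau_n>0$ set
$$
\Phi(\tau)\equiv\sum_{i<j}\log\frac{\tau_i}{\tau_j}=\sum_{i=1}^n(n+1-2i)\log\tau_i=\sum_{i\le n/2}(n+1-2i)\log\frac{\tau_i}{\tau_{n+1-i}} .
$$
In particular $\Phi_1(1)=\Phi(\sigma)$. The weights in the last sum add up to $\lfloor n^2/4\rfloor\le N$, so
$$
\Phi_\ell(K/c)\le\Phi_\ell(K)+\lfloor n^2/4\rfloor\log c,\qquad 1\le c\le K. \tag{1.2}
$$

To treat both measures at once, let $\Gamma\equiv\operatorname{diag}(\gamma_1,\dots,\gamma_n)$, where $\gamma_i\equiv\sigma_i$ if $\ell=1$, and $\gamma_i\equiv\sigma_i^2/\sigma_n$ if $\ell=2$. The $\gamma_i$ are nonincreasing, $\gamma_i\ge\sigma_i$, $\gamma_n=\sigma_n$, and
$$
\Phi_\ell(K)=\sum_{i\le n/2}(n+1-2i)\log_+\frac{\sigma_i}{K\gamma_{n+1-i}} .
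$$
The ratios in this sum are nonincreasing in $i$. Hence the positive summands are the first $p$, for some $0\le p\le n/2$.

**Lemma 1.2.** *Let $P,T\in\mathbb R^{n\times n}$ be nonsingular. Then $q_\ell(P)=\|\Sigma V^TP^{-1}\|\,\|PV\Gamma^{-1}\|$, and*

(a) *$1\le q_2(P)\le q_1(P)$;*

(b) *$q_\ell(P)\le q_\ell(T)\,\kappa(TP^{-1})$;*

(c) *if $q_\ell(P)\le K$, then $s\equiv\|A_p\|$ satisfies $\Sigma^2\preceq s^2\,V^TP^TPV\preceq K^2\Gamma^2$.*

*Proof.* The expression follows from $A_p^\dagger=PV\Sigma^{-1}U^T$ and $(A_p^TA)^{-1}=V\Sigma^{-2}V^TP^T$. Submultiplicativity and $\|\Sigma\Gamma^{-1}\|=1$ give (a). For (b), insert $T^{-1}T$ into both factors. Part (c) restates $\|\Sigma V^TP^{-1}\|=s$ and $\|PV\Gamma^{-1}\|\le K/s$. ∎

Neither measure changes when $P$ is multiplied by a nonzero scalar.

## 2. Existing Work

The rule in [9] rests on the bound [9, Lemma 6.1]
$$
\kappa\big(A(P+E)^{-1}\big)\le\kappa(A_p)\,\frac{1+\epsilon\,\kappa(P)}{1-\epsilon\,\kappa(P)},\qquad \epsilon\equiv\frac{\|E\|}{\|P\|}<\frac1{\kappa(P)} .
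$$
The same threshold governs the mixed precision Cholesky-QR algorithm in [8]. Liu and Fasi [17] go past it with repeated low precision steps, each of which reduces the condition number by a factor proportional to the unit roundoff.

Adaptive methods choose a precision for each diagonal block [2], for the entries of an incomplete factorization [16], or for each panel of a Cholesky factorization [14]. Stochastically rounded Gram matrices are analyzed in [18]. These results give sufficient conditions for particular formats, and several of them also reduce the cost of arithmetic.

In distributed optimization, Alimisis, Davies and Alistarh [1] quantize a preconditioner with $O(n^2\log(n\kappa))$ bits per machine. The bit complexity of distributed least squares is studied in [10, 20], up to constant or logarithmic factors. A memory lower bound for arbitrary encodings of a preconditioner appears in [23, Appendix C.7]. It concerns a statistical regression model and uses a union bound over messages, as we do. We know of no earlier result that identifies the leading constant or the dependence on all singular values, or that treats $q_2$.

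Several of our tools are classical. The quantity $\Phi$ is the exponent of volume growth in the cone of positive definite matrices. Lemma 3.1 is a case of Harish-Chandra's formula for the Jacobian of a group action on a flag manifold [11, Chapter I, §5], for which we give an elementary proof.

Sequential rounding with feedback is Babai's nearest plane method [3], known in machine learning as GPTQ [7]. Grid spacings chosen from a triangular diagonal are used in WaterSIC [15]. Those methods round a target with respect to a given Euclidean metric. Here the matrix being rounded defines its own metric, and the error must be small in the two-norm. The martingale property of stochastic rounding is used as in [4].

## 3. Lower Bounds

We derive an identity for random bases (Section 3.1), and from it a bound for all formats (Section 3.2). Uniform formats admit a stronger bound (Section 3.3).

### 3.1. An identity for random bases

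**Lemma 3.1.** *Let $P$ be a linear bijection between $n$-dimensional Euclidean spaces, let $v_1,\dots,v_n$ be a random orthonormal basis, and let*
$$
\delta_i\equiv\operatorname{dist}\big(Pv_i,\ \operatorname{span}\{Pv_{i+1},\dots,Pv_n\}\big).
$$
*Then for $0\le p\le n/2$,*
$$
\mathbb E\prod_{i=1}^p\left(\frac{\delta_i}{\delta_{n+1-i}}\right)^{n+1-2i}=1 .
$$

*Proof.* We have $\delta_n=\|Pv_n\|$ and $\delta_1\cdots\delta_n=|\det P|$. Also $\delta_1=1/\|P^{-T}v_1\|$, because $P^{-T}v_1$ is orthogonal to $Pv_2,\dots,Pv_n$ and has inner product 1 with $Pv_1$. Computing the volume of $\{x:\|Px\|\le1\}$ in polar coordinates gives, for $v$ uniform on the unit sphere,
$$
\mathbb E\,\|Pv\|^{-n}=1/|\det P|. \tag{3.1}
$$

We use induction on $p$, the case $p=0$ being trivial. Condition on $v_n$. Let $P'$ map $x\in v_n^\perp$ to the orthogonal projection of $Px$ onto $(Pv_n)^\perp$. The distances associated with $P'$ and $v_1,\dots,v_{n-1}$ are $\delta_1,\dots,\delta_{n-1}$, so $|\det P'|=|\det P|/\delta_n$. Apply (3.1) to $P'^{-T}$ in dimension $n-1$, and then to $P$:
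$$
\mathbb E\big[\delta_1^{n-1}\,\big|\,v_n\big]=\frac{|\det P|}{\delta_n},\qquad
\mathbb E\left(\frac{\delta_1}{\delta_n}\right)^{n-1}=|\det P|\ \mathbb E\,\delta_n^{-n}=1 .
$$

Now condition on both $v_1$ and $v_n$. The vectors $v_2,\dots,v_{n-1}$ form a random orthonormal basis of $\{v_1,v_n\}^\perp$, and the restriction of $P'$ to this space has distances $\delta_2,\dots,\delta_{n-1}$. Since $(n-2)+1-2(i-1)=n+1-2i$, the induction hypothesis shows that the product of the factors with $i\ge2$ has conditional expectation 1. ∎

### 3.2. Arbitrary formats

**Theorem 3.2.** *Let $A=U\Sigma V^T$ with $\Sigma$ fixed and $V$ random, and let $K\ge1$. Every fixed nonsingular $P$ satisfies*
$$
\mathbb P\big[q_\ell(P)\le K\big]\le2^{-\Phi_\ell(K)} .
$$

*Proof.* The distances in Lemma 3.1 satisfy
$$
\delta_i^2=\min\{y^TV^TP^TPVy:\ y_i=1,\ y_j=0\text{ for }j<i\}.
$$
This minimum is monotone in the Loewner order, and for a positive diagonal matrix it equals the $i$th diagonal entry. Thus $q_\ell(P)\le K$ and Lemma 1.2(c) imply $\sigma_i\le s\,\delta_i\le K\gamma_i$ for all $i$. With $p$ as in Section 1.2,
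$$
\prod_{i=1}^p\left(\frac{\delta_i}{\delta_{n+1-i}}\right)^{n+1-2i}\ge\prod_{i=1}^p\left(\frac{\sigma_i}{K\gamma_{n+1-i}}\right)^{n+1-2i}=2^{\Phi_\ell(K)} .
$$
The left side has expectation 1 by Lemma 3.1. Apply Markov's inequality. ∎

**Corollary 3.3.** *We have $\mathcal B_\ell(K)\ge\Phi_\ell(K)$. Moreover, let $V$ be random and fix a prefix-free code whose words represent nonsingular matrices.*

(a) *The probability that some word of length at most $\Phi_\ell(K)-k$ represents a $P$ with $q_\ell(P)\le K$ is at most $2^{-k}$.*

(b) *Any encoder that always achieves $q_\ell(P)\le K$ has expected word length at least $\Phi_\ell(K)$.*

*Proof.* The first claim is a union bound. So is (a), because a prefix-free code has at most $2^L$ words of length at most $L$. In (b), each word is emitted with probability at most $2^{-\Phi_\ell(K)}$. The entropy of the output is therefore at least $\Phi_\ell(K)$, and the expected length is at least the entropy [5, Chapter 5]. ∎

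The format may be tailored to the singular values, and may represent $P$ by factors or by its inverse. It may also use random bits that are independent of $A$, since we can condition on them.

### 3.3. Uniform formats

**Theorem 3.4.** *Let $\sigma=(\kappa,1,\dots,1)$, and let $\mathcal W$ be any set of $2^w$ real numbers. Suppose that for every $A$ with these singular values there is a nonsingular $P\in\mathcal W^{n\times n}$ with $q_1(P)\le K$ or $q_2(P)\le K$. Then*
$$
w\ge\left(1-\frac1n\right)\log\frac{\kappa}{K\sqrt n}.
$$

*Proof.* By Lemma 1.2(a) we may assume $q_2(P)\le K$. Lemma 1.2(c) gives $s\|Pv_1\|\ge\kappa$, and $s\|Px\|\le K$ for all unit vectors $x\perp v_1$. Hence some row $r^T$ of $P$ satisfies $s|r^Tv_1|\ge\kappa/\sqrt n$, while the component of $sr$ orthogonal to $v_1$ has norm at most $K$. It follows that $\sin\angle(r,v_1)\le\xi\equiv K\sqrt n/\kappa$.

For fixed $r\ne0$ and random $v_1$, the variable $\sin^2\angle(r,v_1)$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ distribution. This stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$, because the ratio of the densities is increasing. So $\mathbb P[\sin\angle(r,v_1)\le\xi]\le\xi^{n-1}$. There are at most $2^{wn}$ possible rows, hence $2^{wn}\xi^{n-1}\ge1$. ∎

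For these singular values $\Phi_\ell(K)/N=\frac2n\log_+(\kappa/K)$. A uniform format is therefore far from optimal, however its entries are chosen.

## 4. Upper Bound

We identify the cheapest acceptable preconditioner (Section 4.1), and then count the matrices needed to approximate it (Section 4.2).

### 4.1. The target preconditioner

**Lemma 4.1.** *For $K\ge1$ there are $\tau_1\ge\dots\ge\tau_n>0$, depending only on $\Sigma$, $K$ and $\ell$, such that $T\equiv V\operatorname{diag}(\tau)V^T$ satisfies*
$$
q_\ell(T)\le K,\qquad\Phi(\tau)=\Phi_\ell(K),\qquad\kappa(T)\le\kappa,\qquad\|AT^{-1}\|\,\|T\|=\|A\| .
$$

*Proof.* Let $p$ be as in Section 1.2, and set $\gamma_{n+1}\equiv0$. Define
$$
t\equiv\max\{\sigma_{p+1},K\gamma_{n+1-p}\},\qquad
\tau\equiv(\sigma_1,\dots,\sigma_p,\ \underbrace{t,\dots,t}_{n-2p},\ K\gamma_{n+1-p},\dots,K\gamma_n).
$$
If $p\ge1$, then $\sigma_p>K\gamma_{n+1-p}$. Hence $\sigma_p\ge t\ge K\gamma_{n+1-p}$, and $\tau$ is nonincreasing.

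If $2p<n$, then $\sigma_{p+1}\le K\gamma_{n-p}$. This follows from the definition of $p$ when $p+1\le n/2$, and from $\sigma_i\le\gamma_i$ when $p+1=n-p$. Hence $\sigma_{p+1}\le t\le K\gamma_{n-p}$.

Thus $\sigma_i\le\tau_i\le K\gamma_i$ for all $i$, and $q_\ell(T)=\max_i(\sigma_i/\tau_i)\cdot\max_i(\tau_i/\gamma_i)\le K$. The third expression for $\Phi(\tau)$ in Section 1.2 gives $\Phi(\tau)=\Phi_\ell(K)$. The last two claims follow from $\tau_1=\sigma_1$ and $\tau_i\ge\sigma_i$. ∎

The matrix $T$ differs from $tI$ by a matrix of rank at most $2p$. For $\ell=2$, the integer $p$ is at most the number of singular values below $\sqrt{\sigma_1\sigma_n}$. If there are few of these, a low-rank preconditioner suffices for the HPNE, even though $\kappa(A_p)$ may be large.

### 4.2. A covering bound

**Lemma 4.2.** *Given $\tau_1\ge\dots\ge\tau_n>0$, there are nonsingular $P_1,\dots,P_M$ with*
$$
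\log M\le\Phi(\tau)+5N+n\log(2n)
$$
*such that every $T\in\mathbb R^{n\times n}$ with singular values $\tau$ satisfies $\kappa(TP_k^{-1})\le2$ for some $k$.*

*Proof.* The measure $\det(X)^{-(n+1)/2}dX$ on positive definite matrices is invariant under congruence. Write the eigenvalues of $X$ as $e^{2x_1}\ge\dots\ge e^{2x_n}$. By the eigenvalue density formula [19, Theorem 3.2.17], a set defined by conditions on the eigenvalues has measure
$$
c_n\int\prod_{i<j}2\sinh(x_i-x_j)\,dx ,
$$
where $c_n$ depends only on $n$.

Let $\mathcal N(H)\equiv\{X:H/\sqrt2\preceq X\preceq\sqrt2H\}$ and $\alpha\equiv\frac14\ln2$. All sets $\mathcal N(H)$ have the same measure as $\mathcal N(I)$, which is defined by $|x_i|\le\alpha$.

To bound this measure from below, restrict $x_i$ to the interval of length $\alpha/n$ with right endpoint $\alpha-2(i-1)\alpha/n$. Then $x_i-x_j\ge(j-i)\alpha/n$ for $i<j$. Since $2\sinh x\ge2x$ for $x\ge0$, and
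$$
\prod_{i<j}\frac{j-i}n=\prod_{k=1}^{n-1}\frac{k!}{n^k}\ge e^{-2N},
$$
the measure of $\mathcal N(I)$ is at least $c_n(\alpha/n)^n(2\alpha e^{-2})^N$.

Suppose $H_1,\dots,H_M$ have eigenvalues $\tau_i^2$ and the sets $\mathcal N(H_k)$ are disjoint. Eigenvalues are monotone in the Loewner order, so all these sets lie in the region $|x_i-\ln\tau_i|\le\alpha$. There $2\sinh(x_i-x_j)\le e^{2\alpha}\tau_i/\tau_j$, so the region has measure at most $c_n(2\alpha)^ne^{2\alpha N}2^{\Phi(\tau)}$. Therefore
$$
M\le(2n)^n\left(\frac{e^{2\alpha+2}}{2\alpha}\right)^N2^{\Phi(\tau)}\le(2n)^n\,32^N\,2^{\Phi(\tau)} .
$$

Choose such a family with $M$ maximal, and set $P_k\equiv H_k^{1/2}$. Then $\mathcal N(T^TT)$ meets some $\mathcal N(H_k)$. This implies $H_k/2\preceq T^TT\preceq2H_k$, hence $\kappa(TP_k^{-1})\le2$. ∎

*Proof of Theorem 1.1.* The lower bound is Corollary 3.3. For the upper bound, apply Lemma 4.1 with $K/2$, and Lemma 4.2 with the resulting $\tau$. By Lemma 1.2(b), every $A$ has a $P_k$ with $q_\ell(P_k)\le K$. By (1.2), $\Phi(\tau)\le\Phi_\ell(K)+N$. ∎

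## 5. A Triangular Preconditioner in Graded Precision

Lemma 4.2 is not constructive. We now present a rounding algorithm (Section 5.1), bound the length of its output (Section 5.2), and apply it to the PNE and HPNE (Section 5.3).

### 5.1. Rounding with error feedback

Ordinary rounding produces an additive error, which the inverse of the preconditioner can amplify by $\kappa$. Algorithm 5.1 produces a multiplicative error $I+F$ instead, which is not amplified.

Let $\operatorname{SR}(c,h)$ denote stochastic rounding of $c$ to a neighboring integer multiple of $h$, with expectation $c$ and fresh randomness in each call.

---

**Algorithm 5.1.** Graded rounding of a preconditioner

**Require:** Nonsingular $T\in\mathbb R^{n\times n}$.
**Ensure:** Permutation $\Pi$, upper triangular integer matrix $Z$, powers of two $h_1\ge\dots\ge h_n$.

1. Compute a QR factorization with column pivoting, $T\Pi=QR$, with diagonal entries $d_j\equiv r_{jj}>0$.
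2. Set $\theta\equiv1/(16\sqrt n)$. Let $h_j=2^{e_j}$ be the largest power of two with $h_j\le\theta d_j$.
3. Set $\hat r_{jj}\equiv h_j\lceil d_j/h_j\rceil$, $\ \Delta\equiv\operatorname{diag}(\hat r_{jj}/d_j)$, and $R'\equiv\Delta R$.
4. For $j=2,\dots,n$ and $i=j-1,\dots,1$, compute
$$
c_{ij}\equiv r'_{ij}-\sum_{k=i+1}^{j-1}f_{ik}\hat r_{kj},\qquad
\hat r_{ij}\equiv\operatorname{SR}(c_{ij},h_j),\qquad
f_{ij}\equiv\frac{c_{ij}-\hat r_{ij}}{\hat r_{jj}} .
$$
5. If the strictly upper triangular matrix $F=(f_{ij})$ has $\|F\|>1/4$, repeat step 4.
6. Set $z_{ij}\equiv\hat r_{ij}/h_j$. The preconditioner is $P\equiv\hat R\Pi^T=Z\operatorname{diag}(h_1,\dots,h_n)\Pi^T$.

---

Column pivoting makes $d_i$ the largest column norm of $R_{i:n,i:n}$, so $d_1\ge\dots\ge d_n$. Each pass takes $O(n^3)$ operations. The matrix $F$ is discarded at the end.

**Theorem 5.1.** *Each pass through step 4 is accepted with probability at least $1-e^{-3n}$. The output of Algorithm 5.1 satisfies $\kappa(TP^{-1})\le2$.*

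*Proof.* Step 4 says that $r'_{ij}=\hat r_{ij}+\sum_{k=i+1}^jf_{ik}\hat r_{kj}$ for $i<j$. Since $R'$ and $\hat R$ have the same diagonal,
$$
\Delta R=(I+F)\hat R,\qquad I\preceq\Delta\preceq(1+\theta)I. \tag{5.1}
$$
Hence $TP^{-1}=Q\Delta^{-1}(I+F)$. If $\|F\|\le1/4$, its condition number is at most $\frac{17}{16}\cdot\frac53<2$.

Conditioned on all earlier roundings, $f_{ij}$ has mean zero and lies in an interval of length $h_j/\hat r_{jj}\le\theta$. For fixed unit vectors $x$ and $y$, the sum $x^TFy=\sum_{i<j}x_iy_jf_{ij}$ therefore consists of martingale differences whose squared ranges add up to at most $\theta^2$. The Azuma–Hoeffding inequality gives
$$
\mathbb P\big[x^TFy\ge\tfrac18\big]\le\exp\left(-\frac{2}{64\,\theta^2}\right)=e^{-8n}.
$$
The unit sphere has a $\frac14$-net with at most $9^n$ points, and $\|F\|\le2\max x^TFy$, where $x$ and $y$ range over the net [21, Sections 4.2 and 4.4]. Thus $\mathbb P[\|F\|>1/4]\le81^ne^{-8n}\le e^{-3n}$. ∎

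### 5.2. The number of bits

Pivoting gives $|r_{ij}|\le d_i$, which suggests about $\log(d_i/d_j)+\frac12\log n$ bits for $z_{ij}$. The next lemma removes the dependence on $n$ on average. It shows that large off-diagonal entries force the diagonal to decay.

**Lemma 5.2.** *Let $T$ have singular values $\tau$, and let $R$ be the factor in step 1. Then $\Phi(d)\le\Phi(\tau)$ and*
$$
\sum_{i<j}i\,\frac{r_{ij}^2}{d_i^2}\le2\ln2\cdot\Phi(d).
$$

*Proof.* The $d_i$ are the eigenvalues of $R$. Weyl's inequalities [12, Theorem 3.3.2] give $d_1\cdots d_k\le\tau_1\cdots\tau_k$, with equality for $k=n$. The first claim follows from
$$
\Phi(d)=2\sum_{k<n}\log(d_1\cdots d_k)-(n-1)\log(d_1\cdots d_n).
$$

For the second claim, define
$$
\mu_i\equiv\frac{\|R_{i:n,i:n}\|_F^2}{n-i+1},\qquad\eta_i\equiv\frac{d_i^2}{\mu_i},\qquad u_i\equiv\sum_{j>i}\frac{r_{ij}^2}{d_i^2}.
$$
Pivoting gives $\eta_i\ge1$, and $\eta_n=1$. Removing row $i$ from $R_{i:n,i:n}$ shows that
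$$
\frac{\mu_{i+1}}{\mu_i}=1-\frac{\eta_i(1+u_i)-1}{n-i},\qquad\text{hence}\qquad
(n-i)\ln\frac{\mu_i}{\mu_{i+1}}\ge\eta_i-1+u_i .
$$
Multiply by $i$ and sum over $i<n$:
$$
\sum_{i<n}i(\eta_i-1+u_i)\le\sum_{i=1}^n(n+1-2i)\ln\mu_i=2\ln2\cdot\Phi(d)+\sum_{i=1}^n(2i-n-1)\ln\eta_i .
$$
Since $0\le\ln\eta_i\le\eta_i-1$ and $2i-n-1\le i$, the last sum is at most $\sum_{i<n}i(\eta_i-1)$. Cancel this term on both sides. ∎

**Theorem 5.3.** *Let $T$ have singular values $\tau$, and set $\varphi\equiv\Phi(\tau)/N$. The output of Algorithm 5.1 satisfies*
$$
\frac1N\sum_{i<j}\log(1+|z_{ij}|)\le\varphi+\tfrac12\log(1+\varphi)+9 .
$$
*A prefix-free code that depends only on $n$ represents $P$, up to a scalar factor, with at most*
$$
N\big(\varphi+\log(1+\varphi)+19\big)+O\big(n\log(n(2+\varphi))\big)\quad\text{bits.}
$$

*Proof.* We first transfer Lemma 5.2 from $R$ to $\hat R$. The weights $\omega_i\equiv i/d_i^2$ increase with $i$. With $\omega_0\equiv0$, define the norm
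$$
\|Y\|_\omega^2\equiv\sum_{i,j}\omega_iy_{ij}^2=\sum_{k=1}^n(\omega_k-\omega_{k-1})\,\|Y_{k:n,:}\|_F^2 .
$$
If $L$ is upper triangular, then $(LY)_{k:n,:}=L_{k:n,k:n}Y_{k:n,:}$. The second expression therefore gives $\|LY\|_\omega\le\|L\|\,\|Y\|_\omega$.

Let $D$ and $\hat D=\Delta D$ be the diagonal parts of $R$ and $\hat R$. By (5.1),
$$
\hat R-\hat D=(I+F)^{-1}\big(\Delta(R-D)-F\hat D\big).
$$
The entries of $F\hat D$ satisfy $|c_{ij}-\hat r_{ij}|\le h_j\le\theta d_i$, so $\|F\hat D\|_\omega^2\le n\theta^2N=N/256$. Lemma 5.2 and the Cauchy–Schwarz inequality give
$$
\|\hat R-\hat D\|_\omega^2\le\frac{16}9\left(\frac{17}{16}\sqrt{2\ln2\cdot N\varphi}+\frac{\sqrt N}{16}\right)^2\le3N(1+\varphi).
$$

Set $g_{ij}\equiv|\hat r_{ij}|/h_i$. Since $h_i>d_i/(32\sqrt n)$, we have $\sum_{i<j}(i/n)g_{ij}^2\le3072\,N(1+\varphi)$. Now use
$$
\log(1+g_{ij}^2)\le\log\frac ni+\log\Big(1+\frac in\,g_{ij}^2\Big),\qquad
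\sum_{i<j}\log\frac ni\le(n-1)\log\frac{n^n}{n!}\le3N .
$$
Concavity of the logarithm yields
$$
\sum_{i<j}\log(1+g_{ij}^2)\le N\big(15+\log(1+\varphi)\big). \tag{5.2}
$$
Furthermore, $h_i/h_j<2d_i/d_j$ and Lemma 5.2 give
$$
\sum_{i<j}(e_i-e_j)\le N(\varphi+1). \tag{5.3}
$$
Because $|z_{ij}|=2^{e_i-e_j}g_{ij}$ and $e_i\ge e_j$,
$$
\log(1+|z_{ij}|)\le e_i-e_j+\tfrac12+\tfrac12\log(1+g_{ij}^2).
$$
Summing and inserting (5.2) and (5.3) proves the first claim.

For the second claim we use the Elias code [6], which is prefix-free and represents an integer $k\ge1$ with at most $2\log k+1$ bits. First store $\Pi$, the diagonal entries $z_{jj}\le32\sqrt n+1$, and the differences $e_j-e_{j+1}\le1+N\varphi$. This takes $O(n\log(n(2+\varphi)))$ bits.

Then store for each $i<j$ the sign of $z_{ij}$, the lowest $e_i-e_j$ bits of $|z_{ij}|$, and the Elias code of $\lfloor g_{ij}\rfloor+1$. This takes at most $e_i-e_j+\log(1+g_{ij}^2)+3$ bits per entry, and determines $P/h_n$. Sum with (5.2) and (5.3). ∎

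### 5.3. Application to the PNE and HPNE

**Corollary 5.4.** *Let $K\ge2$, $\ell\in\{1,2\}$ and $\varphi_*\equiv\Phi_\ell(K)/N$. Apply Algorithm 5.1 to the matrix $T$ of Lemma 4.1, with $K/2$ in place of $K$. Then*
$$
q_\ell(P)\le K,\qquad\kappa(P)\le2\kappa,\qquad\|A_p\|\,\|P\|\le2\|A\|,
$$
*and $P$ is stored with $N\big(\varphi_*+O(\log(2+\varphi_*))\big)$ bits. The implied constant is absolute.*

*Proof.* The three inequalities follow from Lemmas 1.2(b) and 4.1, together with $\kappa(TP^{-1})\le2$. By (1.2), Theorem 5.3 applies with $\varphi\le\varphi_*+1$. ∎

With this $P$, the HPNE bound (1.1) is at most
$$
K\kappa\epsilon\left(2\kappa\frac{\|A\hat x-b\|}{\|A\|\|\hat x\|}+1+\kappa\epsilon\right).
$$
For constant $K$, this has the form of the perturbation bound for the least squares problem [9, Lemma 1.1].

The same $P$ controls errors in forming the PNE matrix. Suppose $(A_p^TA_p+E)\hat y=A_p^Tb$ and $P\hat x=\hat y$, with $\|E\|\le\epsilon\|A_p\|^2$. Then $\hat x-x_*=-(A_p^TA)^{-1}EP\hat x$, so
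$$
\|\hat x-x_*\|\le q_2(P)\,\kappa\,\epsilon\,\frac{\|A_p\|\|P\|}{\|A\|}\,\|\hat x\|\le2K\kappa\epsilon\,\|\hat x\| .
$$

**Remark 5.5 (Randomized preconditioners).** For $\ell=1$, no SVD of $A$ is needed. Let $R_s$ be the triangular factor of a sketch of $A$, as in [9, 13], with $\kappa(AR_s^{-1})\le K_s$. Its singular values satisfy $\tau_i/\tau_j\le K_s\sigma_i/\sigma_j$. Algorithm 5.1 with $T=R_s$ gives $\kappa(A_p)\le2K_s$, and (1.2) gives
$$
\Phi(\tau)\le\Phi_1(2K_s)+\lfloor n^2/4\rfloor\log(2K_s^2).
$$
For bounded $K_s$, the bit count in Corollary 5.4 therefore persists. We make no such claim for $\ell=2$. That condition involves $(A^TA)^2$, and squaring does not preserve the Loewner order; compare [22].

## 6. Examples

We evaluate the formulas for the worst singular values and for three other distributions.

**Worst case.** Every logarithm in Theorem 1.1 is at most $\log_+(\kappa/K)$, so
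$$
\Phi_2(K)\le\Phi_1(K)\le\lfloor n^2/4\rfloor\log_+(\kappa/K).
$$
Equality holds when $\lfloor n/2\rfloor$ singular values equal $\sigma_1$ and the others equal $\sigma_n$. For such a matrix with $n=1000$, $\kappa=10^8$ and $K=10$, the optimal format needs between 11.6 and 17.7 bits per entry. By comparison, $\log\kappa\approx26.6$.

**Other distributions.** Table 6.1 lists $\Phi_\ell(1)/(N\log\kappa)$ for large even $n$. This is the necessary and sufficient fraction of the $\log\kappa$ bits per entry in the usual rule. A constant $K$ changes the count by only $O(1)$ bits per entry.

*Table 6.1. Bits per entry, as a multiple of $\log\kappa$, to leading order in $n$.*

| Singular values | Effectiveness ($\ell=1$) | Conditioning of HPNE ($\ell=2$) |
|---|---|---|
| Half equal to $1$, half equal to $1/\kappa$ | $1/2$ | $1/2$ |
| Geometric, $\sigma_i=\kappa^{-(i-1)/(n-1)}$ | $1/3$ | $7/27$ |
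| Half equal to $1$, one equal to $1/\kappa$, the rest $\kappa^{-1/2}$ | $1/4$ | $2/n$ |
| One large or one small outlier | $2/n$ | $2/n$ |

For the geometric distribution,
$$
\frac{\Phi_1(1)}{\log\kappa}=\frac{n(n+1)}6,\qquad
\frac{\Phi_2(1)}{\log\kappa}=\sum_{i\le n/2}\frac{(n+1-2i)\max\{0,n+2-3i\}}{n-1}=\frac{7n^2}{54}+O(n).
$$

In the third row, $\Phi_1(1)=\big(\frac{n^2}8+\frac{n-1}2\big)\log\kappa$, while $\Phi_2(1)=(n-1)\log\kappa$. If $n\ge\log\kappa$, a constant number of bits per entry makes the HPNE as well conditioned as $A$, up to a constant factor. For the same matrices, every effective preconditioner needs $\frac14\log\kappa-O(1)$ bits per entry.

The additive constants in Theorem 5.3 are not optimized, and for moderate $\kappa$ they can outweigh the savings in the table. We have not run numerical experiments.
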